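\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{exmpl}{Example}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Op}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The Value of Context: An Exponential Gap Between Localized Information Privacy and Localized Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Localized information privacy (LIP) uses a prior to relax localized differential privacy (LDP), and $\epsilon$-LIP is known to lie between $\epsilon$-LDP and $2\epsilon$-LDP. This suggests that the prior can save only a constant factor in the number of users. In this paper we show that the saving can be exponential when the curator may return to the same users, and we find the exact budget at which it disappears. For every $\epsilon>0$ we construct tasks that $k$ users solve under $\epsilon$-LIP, but that require $e^{\Theta(k)}$ users under $\epsilon'$-LDP for every $\epsilon'<2\epsilon$, with any amount of interaction. Both the threshold $2\epsilon$ and the exponential order are optimal. At equal budgets, the gap remains when the LIP guarantee must also hold for the true, unknown distribution of the data. A consequence for LDP itself is that sample complexity can jump from linear to exponential at any prescribed privacy budget. Thus no general method can reduce the budget of a fully interactive local protocol, even by one percent, with subexponentially many users.
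\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{ocal} privacy protects users from an untrusted curator, and its main cost is the number of users needed for an accurate answer. The standard notion, localized differential privacy (LDP) \cite{KLNRS}, ignores what is already known about the data. Jiang, Li and Tandon \cite{JLT18,JLT20} proposed a context-aware alternative, localized information privacy (LIP), which keeps the posterior of each record within a factor $e^{\epsilon}$ of its prior. They proved that
\begin{equation}\label{sandwich}
\epsilon\text{-LDP}\ \Longrightarrow\ \epsilon\text{-LIP}\ \Longrightarrow\ 2\epsilon\text{-LDP},
\end{equation}
and compared the two notions on surveys, sums and histograms. The question behind these comparisons is how much a prior can be worth. By \eqref{sandwich}, it is worth at most a doubling of the budget. Can a curator who is held to LDP make up for this by recruiting a few times more users?

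Earlier results point to a positive answer. With a trusted curator, subsampling converts one constant budget into another at a constant-factor cost in samples \cite{KLNRS}. In the local model, the minimax rates of standard estimation problems with $N$ users depend on a small budget through $N\epsilon^2$ \cite{DJW}, also under full interaction \cite{DR,BCO}. If each user speaks once, the equivalence with statistical queries \cite{KLNRS} limits the cost of changing between constant budgets to a polynomial, for every task. The same holds when the budgets of a user's separate messages have a bounded sum \cite{JMNR}.

The closest earlier work is by Joseph, Mao and Roth \cite{JMR}. Using the hidden layers problem \cite{Bra13,GKR}, they showed that fully interactive protocols can need exponentially fewer users than sequential ones. Their separation concerns the mode of interaction: their task is easy for fully interactive protocols at every budget. Polynomial jumps in sample complexity are known for the contamination level in robust testing \cite{VPJ}. We know of no earlier superpolynomial gap between LIP and LDP, or between two constant LDP budgets.

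The following example shows something that additional users cannot supply.

\begin{exmpl}\label{ex}
A user is equally likely to be at either of two unknown sites on a long list. For every site, she reports by randomized response with budget $\epsilon$ whether she is there, as in \cite{RAPPOR}. The report is $2\epsilon$-LDP. For the uniform prior it is nearly $\epsilon$-LIP, apart from rare outputs. The bits at the two sites have correlation $-\tanh^2(\epsilon/2)$, so the report tends to give them different colors without identifying them. If the report must be $\epsilon'$-LDP, the same scheme gives only $-\tanh^2(\epsilon'/4)$. Pooling the bits of many users site by site does not strengthen this, because maximal correlation does not grow under independent repetition \cite{Wit}.
\end{exmpl}

The example is not yet a separation, since the curator can try a random coloring, test it with new users, and try again. We embed $k$ copies of it in a task where they can only be retried all together, and prove that no other use of interaction helps.

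This paper makes three contributions.

(1) We determine the order of the largest possible advantage of LIP. There are tasks that need $\Theta(k)$ users under $\epsilon$-LIP and $e^{\Theta(k)}$ users under $\epsilon'$-LDP for every $\epsilon'<2\epsilon$. No task has a gap of larger order, and no task has any gap when $\epsilon'\ge2\epsilon$.

(2) We show that the advantage does not come from using a wrong prior. An exponential gap remains at $\epsilon'=\epsilon$, and somewhat beyond, when LIP must hold for every distribution that the data may actually follow.

(3) We obtain a hierarchy theorem for LDP: each budget is exponentially more powerful than every smaller one. The lower bound places no limit on rounds or communication.

The tasks are artificial search problems with extremely long records and answers. They settle what can hold for all tasks, and they do not predict the gain in an ordinary survey.

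Section~\ref{sec:def} states the privacy notions for interactive protocols, and Section~\ref{sec:model} constructs the tasks. Section~\ref{sec:main} gives the results, Section~\ref{sec:eval} evaluates the thresholds, and Section~\ref{sec:con} lists open questions. Detailed proofs are in the appendices.

\section{Privacy Definitions}\label{sec:def}

Each user $n\in[N]=\{1,\dots,N\}$ holds a record $X_n$ in a finite domain $\mathbb D$. A \emph{protocol} has finitely many steps. At each step the transcript so far determines a speaker, who publishes a message from a finite alphabet, drawn according to her record and that transcript. The answer is a function of the full transcript $Y$.

Public coins and the curator's queries are messages that do not depend on the record. Private memory adds no power, since a party can resample it given its record and the transcript. For records $\bar x=(x_1,\dots,x_N)$, grouping the steps by speaker gives
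\begin{equation}\label{factor}
\Pr(Y=y\mid\bar x)=\prod_{n=1}^N h_n(x_n;y).
\end{equation}

\begin{defi}[$\epsilon$-LDP \cite{KLNRS,JMNR}]
A protocol is $\epsilon$-LDP if $\Pr(Y=y\mid\bar x)\le e^{\epsilon}\Pr(Y=y\mid\bar x')$ for all $y$ and all $\bar x,\bar x'$ that differ in one record.
\end{defi}

\begin{defi}[$\epsilon$-LIP \cite{JLT18}]
A protocol is $\epsilon$-LIP for a distribution $\nu$ if, when the records are independent with law $\nu$,
\[
e^{-\epsilon}\Pr(Y=y)\le\Pr(Y=y\mid X_n=x)\le e^{\epsilon}\Pr(Y=y)
\]
for all $n$, $y$ and $x\in\mathbb D$. Here $X_n=x$ means that the record of user $n$ is set to $x$, so records with $\nu(x)=0$ are protected as well.
\end{defi}

By \eqref{factor}, LDP bounds the ratios $h_n(x;y)/h_n(x';y)$ and LIP bounds the ratios $h_n(x;y)/E_\nu h_n(X;y)$. Hence \eqref{sandwich} holds for protocols whenever $\nu$ has full support.

\begin{table}[t]
\caption{List of symbols}
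\centering
\begin{tabular}{cl|cl}
\hline
$\epsilon,\epsilon'$ & LIP and LDP budgets & $k$ & Number of stages\\
$N$ & Number of users & $(r,s)$ & Header: scale and offset\\
$\mu$ & Public prior & $j$ & Level at which the population splits\\
$P_\theta$ & True population & $\kappa$ & Weight of the shared tables\\
$Y,\pi$ & Transcript and answer & $\rho,\rho'$ & Correlations under LIP and LDP\\
\hline
\end{tabular}
\end{table}

\section{Models and Problem Formulation}\label{sec:model}

\subsection{System and Threat Models}

The records are drawn independently from a \emph{population} $P_\theta$, where $\theta$ is unknown. Everyone knows the family of populations and a prior $\mu$ of full support. The curator follows the protocol, but sees the whole transcript and may use it to infer records.

\subsection{Utility Definition}

A \emph{task} $\mathcal T$ specifies the populations, the prior, and a set of valid answers for each $\theta$. A protocol solves $\mathcal T$ if its answer is valid with probability at least $2/3$ for every $\theta$. Let $N_{LIP}(\mathcal T,\epsilon)$ be the least number of users in a solution that is $\epsilon$-LIP for $\mu$. Define $N_{LDP}(\mathcal T,\epsilon')$ likewise.

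\subsection{Problem Formulation}

Fix $\epsilon>0$, $\kappa\in(0,1]$ and $k\ge2$. We define a task $\mathcal T_k(\epsilon,\kappa)$, using the parameters
\[
B=\lceil\exp(e^{2k})\rceil,\quad L=kB^B,\quad R=LB,\quad \Delta_r=(L+1)^r,\quad D=L\Delta_R .
\]
As in the hidden layers problem \cite{Bra13,GKR,JMR}, the answer is a path in a deep tree, of which only a hidden part matters. The random level $j$ below is modeled on the usual hard distribution for comparing two integers; see, e.g., \cite{BW}.

\textbf{Answers.} An answer is a word $\pi$ of length $2D$ over the alphabet $\{0,1\}^k$. We write $\pi_m(i)$ for bit $i$ of the symbol at position $m$, and $u\preceq w$ if $u$ is a prefix of $w$.

\textbf{Records.} A \emph{header} is a pair $(r,s)\in[R]\times\{0,\dots,D-1\}$. With $\Delta=\Delta_r$, it defines \emph{cells} $c=0,\dots,L-1$, where cell $c$ consists of the positions $s+c\Delta+1,\dots,s+(c+1)\Delta$.

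A \emph{block} of level $l\in\{0,\dots,B\}$ is an interval of cells of the form $[hB^l,(h+1)B^l)$. The $k$ blocks of level $B$ are the \emph{stages}, numbered from left to right. An \emph{entrance} of the block $[c,c')$ is any word of length $s+c\Delta$. A record consists of a header and, for every block of positive level and each of its entrances, a \emph{pointer} to one of the $B$ sub-blocks.

Along a word $\pi$, a record \emph{selects} blocks $I_B\supset\dots\supset I_0$ in each stage. Here $I_B$ is the stage, and $I_{l-1}$ is given by the pointer of $I_l$ at the entrance that is a prefix of $\pi$. The first position of the cell $I_0$ is \emph{marked}. Whether a block is selected, or a position is marked, depends only on the symbols before it. Under the prior $\mu$, the header is uniform and the pointers are independent and uniform.

\textbf{Populations.} The parameter $\theta$ contains a header, a level $j\in[B]$, and all pointers of levels above $j$, called the \emph{upper pointers}. Let $u$ be an entrance of a level-$j$ block $I$. A \emph{table at $u$} lists the pointers of all blocks contained in $I$, including $I$, at all entrances that extend $u$. For every such $u$, the parameter also contains two tables $\theta_u^1,\theta_u^2$.

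Words of length $s$ are called \emph{candidates}. A record drawn from $P_\theta$ has the header and upper pointers of $\theta$. Its tables are drawn as follows, independently for each candidate $v$.
\begin{itemize}
\item With probability $1/k$, the candidate is \emph{scrambled}, and $W_u=0$ for all level-$j$ entrances $u\succeq v$.
\item Otherwise these $W_u$ are independent and equal $0,1,2$ with probabilities $1-\kappa,\kappa/2,\kappa/2$.
\item The table at $u$ is $\theta_u^{W_u}$ if $W_u\ne0$. If $W_u=0$, it is fresh and uniform.
\end{itemize}
A \emph{random $\theta$} has a uniform header, a uniform level and independent uniform pointers. The average of $P_\theta$ is then $\mu$, so $\mu$ is the correct prior of a single record.

\textbf{Valid answers.} For $0<a\le1\le b$, put
\begin{equation}\label{rho}
\rho_\kappa(a,b)=\frac{\kappa(1-a)}{2-\kappa(1-a)}\cdot\frac{\kappa(b-1)}{2+\kappa(b-1)} .
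\end{equation}
This lies in $[0,1)$ and is nondecreasing in $\kappa$. Let $\rho=\rho_\kappa(e^{-\epsilon},e^{\epsilon})$ and $\bar q=\big(1+\frac\kappa2(e^\epsilon-1)\big)/(1+e^\epsilon)$. For bits $\sigma,\sigma'$, let
\[
\psi(\sigma,\sigma')=-(\sigma-\bar q)(\sigma'-\bar q)-\frac\rho2\big[(\sigma-\bar q)^2+(\sigma'-\bar q)^2\big],
\]
so that $|\psi|\le2$. In stage $i$, the upper pointers select a level-$j$ block with an entrance $u\preceq\pi$. The tables $\theta_u^1,\theta_u^2$ then mark positions $m^1,m^2$. The \emph{score} of the stage is $\psi(\pi_{m^1}(i),\pi_{m^2}(i))$ if $m^1\ne m^2$, and $0$ otherwise. The answer is valid if the $k$ scores sum to at least $-k^{3/4}$.

For $\kappa=1$, this asks that the two marked bits differ in about a fraction $(1+\tanh^2(\epsilon/2))/2$ of the stages or more, as in Example~\ref{ex}.

\section{Privacy-Utility Trade-off}\label{sec:main}

\subsection{Main Results}

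All budgets are fixed as $k\to\infty$, and implied constants may depend on them.

\begin{thm}\label{main}
For every $\epsilon>0$, the tasks $\mathcal T_k=\mathcal T_k(\epsilon,1)$ satisfy
\[
N_{LIP}(\mathcal T_k,\epsilon)=\Theta(k),\qquad
N_{LDP}(\mathcal T_k,\epsilon')=\begin{cases}e^{\Theta(k)},&0<\epsilon'<2\epsilon,\\ \Theta(k),&\epsilon'\ge2\epsilon.\end{cases}
\]
\end{thm}

Since $2\epsilon$ is arbitrary, the second formula is the hierarchy theorem for LDP. A guarantee for $\mu$ alone does not cover an adversary who knows the population. The next theorem covers this adversary too.

\begin{thm}\label{robust}
Let $\epsilon,\epsilon'>0$ satisfy $\sinh(\epsilon'/2)<2\sinh(\epsilon/2)$, which includes the case $\epsilon'=\epsilon$. There are tasks $\mathcal T_k$ with $N_{LDP}(\mathcal T_k,\epsilon')=e^{\Theta(k)}$ that, for large $k$, are solved by a $k$-user protocol that is $\epsilon$-LIP for $\mu$ and for every population $P_\theta$.
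\end{thm}

\subsection{Utility under LIP}

User $i$ writes coordinate $i$ of the answer, one position at a time. She applies randomized response to the statement that the current position is her mark in stage $i$. As in \cite{JMR}, her other messages cost no privacy. A truncation rule removes the rare outputs mentioned in Example~\ref{ex}.

\begin{prop}\label{achieve}
For large $k$, there is a $k$-user protocol for $\mathcal T_k(\epsilon,\kappa)$ whose answer is valid with probability $1-e^{-\Omega(\sqrt k)}$ for every $\theta$. It is $\epsilon$-LIP for $\mu$. If $\kappa<1$, it is also $\big(\epsilon+\ln\frac{1+\kappa e^\epsilon}{1-\kappa}\big)$-LIP for every $P_\theta$.
\end{prop}

The proof is in Appendix~\ref{app:ach}.

\subsection{Utility under LDP}

Define
\[
\rho'=\max_{e^{-\epsilon'}\le a\le1}\rho_\kappa(a,ae^{\epsilon'}).
\]

\begin{thm}\label{converse}
Suppose that $\rho'<\rho$. There is $c_0>0$ such that, for all large $k$ and all $N$, every $\epsilon'$-LDP protocol with $N$ users gives a valid answer to $\mathcal T_k(\epsilon,\kappa)$ with probability at most $Ne^{-c_0k}$ when $\theta$ is random.
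\end{thm}

The full proof is in Appendix~\ref{app:con}. It has four steps.

(1) If the users' likelihoods are jointly uncorrelated as functions of a table, the two marked bits have correlation at least $-\rho'$, whatever the number of users.

(2) The protocol cannot locate the header. It therefore writes essentially one continuation of each candidate, and cannot redo a single stage.

(3) The users cannot identify the level $j$. As a result, the condition in (1) holds at the moment when the selected block has been written.

(4) Each candidate thus succeeds with exponentially small probability. Searching among candidates improves this by a factor of order at most $kN$, with a smaller exponent.

\subsection{Comparison}

No gap can be more than exponential. This follows by standard rejection sampling, in the manner of \cite{KLNRS,Bra12}; Appendix~\ref{app:sim} gives the details.

\begin{prop}\label{simulate}
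Fix $\epsilon_0,\epsilon'>0$. For every $\epsilon_0$-LDP protocol with $N$ users, there is an $\epsilon'$-LDP protocol with $e^{O(N)}$ users whose answer is within total variation distance $1/10$ of the original answer, for every population.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{main}]
We have $\rho_1(e^{-x},e^{y})=\tanh(x/2)\tanh(y/2)$. Since $\ln\tanh$ is concave, $\rho'=\tanh^2(\epsilon'/4)$, while $\rho=\tanh^2(\epsilon/2)$. So Theorem~\ref{converse} gives the exponential lower bound for every $\epsilon'<2\epsilon$.

Proposition~\ref{achieve} and \eqref{sandwich} give the two linear upper bounds, and Proposition~\ref{simulate} then gives the exponential one. Finally, take any solution with $N$ users at a fixed LIP or LDP budget, and simulate it under $\epsilon$-LDP. Theorem~\ref{converse} gives $e^{O(N)}e^{-c_0k}\ge1/2$, so $N=\Omega(k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{robust}]
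Choose $\epsilon_1<\epsilon$ with $\sinh(\epsilon'/2)<2\sinh(\epsilon_1/2)$, and use $\mathcal T_k(\epsilon_1,\kappa)$. As $\kappa\to0$, we have $4\rho_\kappa(a,b)/\kappa^2\to(1-a)(b-1)$, uniformly for bounded $b$. Hence
\[
4\rho/\kappa^2\to4\sinh^2(\epsilon_1/2),\qquad 4\rho'/\kappa^2\to\max_a\,(1-a)(ae^{\epsilon'}-1)=\sinh^2(\epsilon'/2).
\]
Fix $\kappa$ so small that $\rho'<\rho$ and $\epsilon_1+\ln\frac{1+\kappa e^{\epsilon_1}}{1-\kappa}\le\epsilon$. Now apply Propositions~\ref{achieve} and~\ref{simulate} and Theorem~\ref{converse}.
\end{proof}

\section{Evaluation}\label{sec:eval}

The records and answers have lengths given by towers of exponentials in $k$, of fixed height, so the tasks cannot be simulated. Table~\ref{tab:num} evaluates the formulas instead. At $\epsilon=\epsilon'=1$, for instance, $k$ users under LIP give the two marks different bits in about $60.7\%$ of the stages. The corresponding rate under LDP is $53.0\%$, and closing this difference takes exponentially many users.

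\begin{table}[h]
\caption{Rates for $\kappa=1$ and $\epsilon'=\epsilon$, and budgets with an exponential gap}\label{tab:num}
\centering
\begin{tabular}{ccccc}
\hline
$\epsilon$ & $(1+\rho)/2$ & $(1+\rho')/2$ & Theorem~\ref{main} & Theorem~\ref{robust}\\
\hline
$0.5$ & $0.530$ & $0.508$ & $\epsilon'<1$ & $\epsilon'\le0.97$\\
$1$ & $0.607$ & $0.530$ & $\epsilon'<2$ & $\epsilon'\le1.82$\\
$2$ & $0.790$ & $0.607$ & $\epsilon'<4$ & $\epsilon'\le3.18$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion and Future Work}\label{sec:con}

Under full interaction, a prior can be worth the whole factor of two in \eqref{sandwich}, and any part of that factor can be worth exponentially many users. In particular, privacy amplification by subsampling has no general counterpart for fully interactive local protocols.

Our proof uses pure LDP and a long public answer. It leaves open whether an exponential gap exists for tasks with a one-bit answer, and where the threshold lies for approximate LDP. We have not tried to minimize the size of the construction, and we do not know whether the range of budgets in Theorem~\ref{robust} is the largest possible.

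\appendices

\section{Proof of Proposition~\ref{achieve}}\label{app:ach}

\emph{Protocol.} Let $\epsilon_k=\epsilon-3/k$ and $q=1/(1+e^{\epsilon_k})$. For $m=1,\dots,2D$, each user $i\in[k]$ publishes $\pi_m(i)$. This bit is $1$ with probability $q$ if she is \emph{idle}, and with probability $1-q$ if she is \emph{active}. Put $\lambda_m=e^{\epsilon_k}$ if her bit is $1$, and $\lambda_m=e^{-\epsilon_k}$ otherwise. For an idle user, $E\lambda_m=1$.

Let $m_1<\dots<m_B$ be the first positions of the cells in the level-$1$ block that her record selects in stage $i$. Call $m_h$ \emph{open} if
\[
\Big|\sum_{g\le h'}(\lambda_{m_g}-1)\Big|\le B/k\quad\text{for all }h'<h .
\]
She is active only at her marked position in stage $i$, and only if it is open.

\emph{Privacy.} Fix $\pi$. Let $\ell(x)$ be the likelihood of her messages under record $x$, divided by their likelihood if she is always idle. It equals $\lambda_m$ if her mark $m$ is open, and $1$ otherwise.

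The open positions form an initial segment of $m_1,\dots,m_B$. So the average of $\ell$ over a uniform level-$1$ pointer differs from $1$ by at most $1/k+e^\epsilon/B\le2/k$. Thus $|E_\mu\ell-1|\le2/k$, which gives $\epsilon$-LIP for $\mu$. Under $P_\theta$, the relevant table is fresh with probability at least $1-\kappa$, so
\[
(1-\kappa)(1-2/k)\le E_{P_\theta}\ell\le(1+2/k)(1+\kappa e^\epsilon).
\]
This gives the guarantee for $P_\theta$.

\emph{Utility.} Fix $\theta$, and condition on $\pi$ up to the level-$j$ entrance $u$ selected in stage $i$. User $i$ has been idle, so her record is independent of this prefix. All other users are idle in stage $i$.

The law of her $W_u$ is within $1/k$ of $(1-\kappa,\kappa/2,\kappa/2)$. If $W_u=0$, the averaging bound shows that her messages are within $2/k$ of idle messages in total variation. If $W_u\ne0$, Kolmogorov's inequality shows that her mark is open except with probability $e^{2\epsilon}k^2/B$. Up to an error $O(1/k)$, we may therefore assume that $W_u$ has the stated law, that she is active exactly at $m^{W_u}$ if $W_u\ne0$, and that she is always idle if $W_u=0$.

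The event $m^1=m^2$ is decided before she is active, and it gives score $0$. On its complement, the two bits are independent given $W_u$. Replacing $\epsilon_k$ by $\epsilon$ in their law costs another $O(1/k)$. They then have mean $\bar q$ and covariance
\[
-(\kappa/2)^2\tanh^2(\epsilon/2)=-\rho\,\bar q(1-\bar q),
\]
so $E\psi=0$. Each score therefore has conditional mean at least $-O(1/k)$ given the earlier stages. Azuma's inequality completes the proof. \qed

\section{Proof of Theorem~\ref{converse}}\label{app:con}

We may assume that $N\le e^k$, by taking $c_0\le1$. The letter $C$ denotes constants that depend only on $\epsilon,\epsilon',\kappa$, and $K$ denotes numbers of the form $C^N$. Both may change from line to line. Put
\[
\delta=B^{-1/3},\qquad\gamma=\tfrac12(\rho-\rho')\min(\bar q,1-\bar q)^2 .
\]

Fix a record $x_0$, and let $Q$ be the law of the transcript when every user holds $x_0$. By LDP, all inputs have the same possible transcripts.

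We may assume that there are exactly $T$ steps, and that every message is a bit whose two values have conditional $Q$-probability at least $1/4$. To see this, encode messages in binary and omit deterministic bits. Suppose a bit has a rare value, of conditional $Q$-probability $p<1/4$. The speaker draws the bit privately. She says ``continue'' if it is rare, and with probability $(1/2-p)/(1-p)$ if it is not. Otherwise she announces the common value. ``Continue'' has $Q$-probability $1/2$ and doubles $p$, so after finitely many repetitions she can send the bit itself. Finally, pad with fair coins. The new transcript determines the old one, and is obtained from it by randomization independent of the records. So it is still $\epsilon'$-LDP.

Let $\ell_{n,t}(x)$ be the factor by which the probability of $Y_{\le t}$ changes when user $n$ holds $x$ instead of $x_0$. We use three facts.
\begin{itemize}
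\item[(F1)] $\ell_{n,t}(x)\le e^{\epsilon'}\ell_{n,t}(x')$ for all $x,x'$, and $\ell_{n,t}(x_0)=1$.
\item[(F2)] Each $\ell_{n,t}(x)$ is a $Q$-martingale, and only the speaker's changes at a step. If $e_t(x)$ is the conditional variance of that change, then $E_Q\sum_te_t(x)\le CN$.
\item[(F3)] Under a population $P$, the law of $Y_{\le t}$ has density $\prod_nE_P\ell_{n,t}$ with respect to $Q$. Each value of the next bit has conditional probability at least $e^{-2\epsilon'}/4$.
\end{itemize}
Let $\PP$ be the true joint law of a random $\theta$ and $Y$. Under $\QQ$, the parameter $\theta$ has the same law and $Y\sim Q$ is independent of it. By (F1) and (F3),
\begin{equation}\label{compare}
e^{-N\epsilon'}\QQ\le\PP\le e^{N\epsilon'}\QQ .
\end{equation}

\subsection*{Step 1: Uncorrelated users}

\begin{lem}\label{static}
Let $z$ be uniform on a finite set, and let $\sigma(z)$ be a bit. Let $\ell_1(z),\dots,\ell_N(z)\in[e^{-\epsilon'},e^{\epsilon'}]$ satisfy $\max\ell_n\le e^{\epsilon'}\min\ell_n$. Let $G$ be the vector with entries
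\begin{equation}\label{G}
G(A)=E_z\prod_{n\in A}\big(\ell_n(z)-E\ell_n\big),\qquad\emptyset\ne A\subseteq[N].
\end{equation}
Put $L_n=\ell_n/E\ell_n$ and let $\kappa_n\in[0,\kappa]$. If $(z,z')$ is drawn with probability proportional to
\begin{equation}\label{weight}
\prod_n\Big(1+\frac{\kappa_n}2\big(L_n(z)+L_n(z')-2\big)\Big),
\end{equation}
then $E\psi(\sigma(z),\sigma(z'))\le-2\gamma+K\|G\|_2$.
\end{lem}

\begin{proof}
Let $a_n=\min L_n$ and $b_n=a_ne^{\epsilon'}$. Given $z$, round each $L_n(z)$ independently to $\xi_n\in\{a_n,b_n\}$, preserving the mean. Do the same independently for $z'$. Each factor of \eqref{weight} is affine, so we may replace $L_n(z),L_n(z')$ by $\xi_n,\xi_n'$.

For uniform $z$, we have $E\prod_{n\in A}(\xi_n-1)=G(A)/\prod_{n\in A}E\ell_n$. The indicator of either value of $\xi_n$ equals its probability plus $\pm(\xi_n-1)/(b_n-a_n)$, and $b_n-a_n\ge1-e^{-\epsilon'}$. Multiplying out these indicators shows that the law of $\xi$ is within $K\|G\|_2$ of the product of its marginals in total variation.

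Replace the law of $\xi$ by this product, keeping the conditional law of $\sigma$ given $\xi$ (chosen arbitrarily where it is undefined). The weight \eqref{weight} lies in $[e^{-N\epsilon'},e^{N\epsilon'}]$, so $E\psi$ changes by at most $K\|G\|_2$.

After weighting, the pairs $(\xi_n,\xi_n')$ are now independent and symmetric. Put $U=\kappa_n(\xi_n-1)/2$. Relative to the unweighted law, the pair has density $1+U+U'=(1+U)(1+U')-UU'$, and its marginal has density $1+U$. The function $U/(1+U)$ is centered under that marginal. Computing its variance and covariance shows that the pair has correlation $-\rho_n$, where
\[
\rho_n=E\frac{U^2}{1+U}=\rho_{\kappa_n}(a_n,b_n)\le\rho',
\]
and this last expectation is unweighted.

Discard constant coordinates. As in \cite{Wit}, expand $\phi(\xi)=E[\sigma-\bar q\mid\xi]$ in the orthonormal product basis of the weighted marginals. Then
\[
E(\sigma-\bar q)(\sigma'-\bar q)=\sum_A\hat\phi(A)^2\prod_{n\in A}(-\rho_n)\ge-\rho'E(\sigma-\bar q)^2 .
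\]
Hence $E\psi\le-(\rho-\rho')E(\sigma-\bar q)^2\le-2\gamma$.
\end{proof}

In particular, $E\psi\le-2\gamma$ for two independent, identically distributed bits.

\subsection*{Step 2: The times at which the answer is written}

For a word $w$, let $p_t(w)=Q(w\preceq\pi\mid Y_{\le t})$, and let $t(w)$ be the first time with $p_t(w)\ge\delta$. Call $w$ \emph{heavy} if $t(w)<\infty$. Prefixes of $\pi$ are heavy, and $w\preceq w'$ implies $t(w)\le t(w')$. Since $p_t(w)$ is a $Q$-martingale and $p_t\le4p_{t-1}$,
\begin{equation}\label{heavy}
Q(w\text{ is heavy})\le p_0(w)/\delta,\qquad p_{t(w)}(w)\le4\delta\ \text{ if }0<t(w)<\infty .
\end{equation}

A \emph{fork} occurs if, for some $c\in[L]$, there is a heavy word of length $s+c\Delta$ that agrees with $\pi$ on the first $s$ symbols but not on the first $s+(c-1)\Delta+1$ symbols.

\begin{lem}\label{fork}
$\QQ(\text{fork})\le2B^{-2/3}$.
\end{lem}

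\begin{proof}
Fix the transcript. If $w$ witnesses a fork, then its length exceeds that of its longest common prefix with $\pi$ by a number in $[\Delta_r,L\Delta_r]$. These intervals are disjoint, so $w$ determines $r$, and then leaves at most $L$ values of $s$. By \eqref{heavy}, the expected number of nonempty heavy words is at most $2D/\delta$. There are $RD$ headers, so the probability is at most $2L/(R\delta)=2B^{-2/3}$.
\end{proof}

Fix a header and a candidate $v$. Write $\theta_{v,i}$ for the table pairs at the entrances $u\succeq v$ in stage $i$. Put $\theta_{v,S}=(\theta_{v,i})_{i\in S}$ and $\theta_v=\theta_{v,[k]}$. Let $\theta_{-v}$ be the rest of $\theta$, which includes all upper pointers.

For $0\le c\le L$, let $\tau_c$ be the minimum of $t(w)$ over the words $w\succeq v$ of length $s+c\Delta$. If it is finite, let $w_c$ be the lexicographically first minimizer. The $\tau_c$ are nondecreasing stopping times.

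A level-$j$ block $[c,c')$ is \emph{confirmed} if $\tau_{c'}<\infty$ and the upper pointers select it along $w_{c'}$. For each stage $i$ we define a time $t_i$ and a value $Z_i$.
\begin{itemize}
\item If the stage has a confirmed block, take the first one, $[c,c')$, and its entrance $u_i\preceq w_{c'}$. Let $t_i=\tau_{c'}$. The two tables of $\theta$ at $u_i$ mark two positions along $w_{c'}$, possibly equal. Let $Z_i$ be $\psi$ evaluated at bit $i$ of $w_{c'}$ in these positions.
\item Otherwise, let $t_i=\min(\tau_{iB^B},T)$ and $Z_i=-2\gamma$.
\end{itemize}
Given $\theta_{-v}$, the times $t_1\le\dots\le t_k$ are stopping times, and $Z_i$ is a function of $Y_{\le t_i}$ and $\theta_{v,i}$.

Suppose that $v\preceq\pi$ and there is no fork. Then $w_{c'}$ agrees with $\pi$ through the first position of cell $c'-1$. So the confirmed blocks are those selected along $\pi$, and
\begin{equation}\label{true}
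Z_i\text{ is the score of stage }i\text{ whenever }m^1\ne m^2 .
\end{equation}

\subsection*{Step 3: The users are uncorrelated when a block is finished}

Fix $\theta$, a level-$j$ entrance $u\succeq v$, and a table $z$ at $u$. Draw a record from $P_\theta$ conditioned on $v$ not being scrambled, and overwrite its table at $u$ with $z$. Call the result $X^{u,z}$, and put $\ell^u_{n,t}(z)=E\,\ell_{n,t}(X^{u,z})$. This function does not depend on $\theta_u^1,\theta_u^2$.

Let $G_t^u$ be the vector \eqref{G} formed from these functions. By (F1) and (F2), it is a $Q$-martingale with $\|G_t^u\|_2\le K$.

\begin{lem}\label{decor}
Fix a stage $i$. Let $I=[c,c')$ be the level-$j$ block selected in it along $\pi$, with entrance $u\preceq\pi$, and use the times $\tau$ of the candidate $v\preceq\pi$. Then
\[
E_\QQ\big[\|G^u_{\tau_{c'}}\|_2\,\one\{\text{no fork}\}\big]\le K\delta^{1/3}.
\]
\end{lem}

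\begin{proof}
(a) \emph{The initial value is small.} Fix $\theta$ and $Y$, and let $w$ range over all level-$j$ entrances. The variables $\chi_w=\one\{W_w=1\}-\one\{W_w=2\}$ of a single user are orthogonal, with second moment $\tilde\kappa=\kappa(1-1/k)$. Moreover,
\[
E[\ell_{n,T}(X)\chi_w]=\frac{\tilde\kappa}2\big(\ell^w_{n,T}(\theta^1_w)-\ell^w_{n,T}(\theta^2_w)\big).
\]
Applying Bessel's inequality and then averaging over the tables gives $E_\QQ\sum_w\Var_z\ell^w_{n,T}\le C$.

The process $\Var_z\ell^w_{n,t}$ is a nonnegative $Q$-submartingale that starts at zero. So \eqref{heavy} gives
\[
E_Q\big[\one\{w\preceq\pi\}\Var_z\ell^w_{n,t(w)}\big]
=E_Q\big[\one\{t(w)<\infty\}\,p_{t(w)}(w)\Var_z\ell^w_{n,t(w)}\big]
\le4\delta\,E_Q\Var_z\ell^w_{n,T}.
\]
By Cauchy--Schwarz, $\|G^w_t\|_2^2\le K\sum_n\Var_z\ell^w_{n,t}$. Summing over $w$ and $n$ yields
\begin{equation}\label{start}
E_\QQ\|G^u_{t(u)}\|_2^2\le K\delta .
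\end{equation}

(b) \emph{The accumulated variance is small.} For a fixed entrance $w$, let
\[
\Theta_t^w=E_Q\big[\|G^w_t-G^w_{t-1}\|_2^2\mid Y_{<t}\big],\qquad e^w_t(z)=E\,e_t(X^{w,z}).
\]
Only one factor in \eqref{G} changes at a step. Minkowski's and Jensen's inequalities therefore give $\Theta^w_t\le K\big(E_z\sqrt{e^w_t(z)}\big)^2$.

Fix the whole transcript and the header. The \emph{life} of a block $[c_1,c_2)$ is the time interval $(\tau_{c_1},\tau_{c_2}]$, which does not depend on $j$. Each $t\in\mathrm{life}(I)$ lies in the life of exactly one sub-block of $I$. Let $A_t$ be the set of tables at $u$ whose top pointer selects that sub-block. It contains a fraction $1/B$ of the tables, so Cauchy--Schwarz gives
\[
\Theta^u_t\le K\Big(\frac1BE_ze^u_t(z)+E_z\big[e^u_t(z)\one\{z\notin A_t\}\big]\Big).
\]

Now fix $j$, and average over $z$ and the pointers of $\theta$. The record $X=X^{u,z}$ then has independent uniform pointers, so its law does not depend on $j$. Let $I_l(X)$ be the blocks that it selects along $\pi$ in stage $i$. Then $I=I_j(X)$, and $z\notin A_t$ means that $t\notin\mathrm{life}(I_{j-1}(X))$. Hence
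\[
E\sum_{t\in\mathrm{life}(I)}\Theta^u_t\le K\,E_X\Big[\frac1B\sum_te_t(X)+\sum_{t\in\mathrm{life}(I_j(X))\setminus\mathrm{life}(I_{j-1}(X))}e_t(X)\Big].
\]
The ranges of the last sum are disjoint for different $j$. Averaging over $j\in[B]$, the header and the transcript, and using (F2), we obtain
\begin{equation}\label{variation}
E_\QQ\sum_{\tau_c<t\le\tau_{c'}}\Theta^u_t\le K/B=K\delta^3 .
\end{equation}

(c) \emph{Conclusion.} Fix $\theta$. Let $\mathcal U$ be the set of level-$j$ entrances that its upper pointers select in stage $i$, along any word. Every answer has exactly one prefix in $\mathcal U$, so \eqref{heavy} gives $\sum_{w\in\mathcal U}Q(w\text{ is heavy})\le1/\delta$.

For each heavy $w\in\mathcal U$, run the martingale $G^w_t-G^w_{t(w)}$ from time $t(w)$. Stop it just before the sum of the $\Theta^w_t$ exceeds $\delta^2$. By Doob's inequality, its norm ever exceeds $\delta^{1/3}$ with conditional probability at most $\delta^{4/3}$. So this happens for some $w\in\mathcal U$ with probability at most $\delta^{1/3}$.

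If there is no fork, then $u\preceq w_{c'}$, and so $\tau_c\le t(u)\le\tau_{c'}$. By \eqref{start}, \eqref{variation} and Markov's inequality, outside an event of probability $K\delta^{1/3}$ we have $\|G^u_{t(u)}\|_2\le\delta^{1/3}$ and the martingale of $u$ runs through time $\tau_{c'}$. Thus the event that there is no fork and $\|G^u_{\tau_{c'}}\|_2>2\delta^{1/3}$ has probability at most $K\delta^{1/3}$. The bound $\|G^u_t\|_2\le K$ finishes the proof.
\end{proof}

For a candidate $v$, a stage $i$ and a set $S\subseteq[k]\setminus\{i\}$, let $\mathcal H_{i,S}$ be the $\sigma$-field generated by $Y_{\le t_i}$, $\theta_{-v}$ and $\theta_{v,S}$. Call $v$ \emph{regular} if $E_\PP[Z_i\mid\mathcal H_{i,S}]\le-\gamma$ for all such $i$ and $S$.

\begin{lem}\label{regular}
For large $k$, with $\PP$-probability at least $1-e^{-k}$, the candidate $v\preceq\pi$ is regular and its values $Z_1,\dots,Z_k$ are the scores of $\pi$.
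\end{lem}

\begin{proof}
For a candidate $v$, let $\Gamma_i=\|G^{u_i}_{t_i}\|_2$ if stage $i$ has a confirmed block, and $\Gamma_i=0$ otherwise. In the first case, condition on $Y_{\le t_i}$ and $\theta_{-v}$, which determine $u=u_i$. Then condition on all tables except $(z,z')=(\theta^1_u,\theta^2_u)$.

By (F3), the posterior of $(z,z')$ is proportional to $\prod_nE_{P_\theta}\ell_{n,t_i}$. The $n$th factor is
\[
\frac{\eta_n}k+\Big(1-\frac1k\Big)\Big[(1-\kappa)E\ell^u_{n,t_i}+\frac\kappa2\ell^u_{n,t_i}(z)+\frac\kappa2\ell^u_{n,t_i}(z')\Big],
\]
where $\eta_n>0$ comes from the scrambled case and does not depend on $(z,z')$. So the posterior has the form \eqref{weight} with $\kappa_n\le\kappa$. Lemma~\ref{static} and \eqref{compare} give
\[
E_\PP[Z_i\mid\mathcal H_{i,S}]\le-2\gamma+K\,E_\QQ[\Gamma_i\mid\mathcal H_{i,S}].
\]
This also holds when no block is confirmed.

Under $\QQ$, the transcript is independent of $\theta$, so the last conditional expectation is unchanged if we also condition on all of $Y$. The event that $v\preceq\pi$ and there is no fork depends only on $Y$ and the header. Apply Markov's inequality on this event and sum over $v$. By Lemma~\ref{decor}, the $\QQ$-probability that there is no fork and the candidate $v\preceq\pi$ violates regularity for a given pair $(i,S)$ is at most $K\delta^{1/3}$.

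There are at most $k2^k$ such pairs. In each stage, $\QQ(m^1=m^2)=B^{-j}\le1/B$. By Lemma~\ref{fork}, \eqref{true} and \eqref{compare}, the exceptional events have total $\PP$-probability at most $k2^kKB^{-1/9}$. This is below $e^{-k}$ for large $k$, because $K\le\exp(Ce^k)$ and $B\ge\exp(e^{2k})$.
\end{proof}

\subsection*{Step 4: Searching among candidates}

A union bound over heavy candidates would lose a factor $1/\delta$, which is far too large. Instead we give each candidate a cost, and show that the costs sum to $O(kN)$. Throughout this step, the header and $j$ are fixed.

Let $P^v_\theta$ be the population $P_\theta$ modified so that $v$ is always scrambled. Let $\PP^v$ be the corresponding joint law of $(\theta,Y)$, with expectation $E^v$. Under $\PP^v$, the tables $\theta_v$ are independent of $(Y,\theta_{-v})$.

Let $X_v$ be the tables of a record $X$ at the entrances that extend $v$. Under $P_\theta$, these parts are independent for different $v$. Norms of functions of $X_v$ or $\theta_v$ are $L^2$ norms for the uniform distribution.

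Suppose that user $n$ speaks at step $t$, and sends $1$ with probability $f_t(x)$ when her record is $x$. Let $q_t$ and $q^v_t$ be the conditional probabilities of $Y_t=1$ under the populations $P_\theta$ and $P^v_\theta$. With the transcript fixed, define
\[
g^v_t(x_v)=E_{X\sim P_\theta}\big[\ell_{n,t-1}(X)\,(f_t(X)-q^v_t)\mid X_v=x_v\big].
\]
This function depends only on $Y_{<t}$ and $\theta_{-v}$, and its uniform mean is zero. The \emph{cost} of $v$ is
\[
b_v=\PP^v(v\preceq\pi)+E^v\min\Big(1,\sum_t\|g^v_t\|^2\Big).
\]

\begin{lem}\label{budget}
$\sum_vb_v\le CkN$.
\end{lem}

\begin{proof}
Fix $\theta$, and let $\mathcal L$ and $\mathcal L^v$ be the transcript laws under $P_\theta$ and $P^v_\theta$. Put $F_t(x)=\ell_{n,t-1}(x)(f_t(x)-q_t)$, which has mean zero under $P_\theta$. The ratio $\ell_{n,t}(x)/E_{P_\theta}\ell_{n,t}$ is a bounded $\mathcal L$-martingale. When user $n$ speaks, its increment has conditional variance at least $F_t(x)^2/C$. So $E_{\mathcal L}\sum_tF_t(x)^2\le CN$ for every $x$.

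The functions $F^v_t=E_{P_\theta}[F_t\mid X_v]$ are projections of $F_t$ onto mutually orthogonal subspaces. The law of $X_v$ is at least $1/k$ times the uniform law. Therefore $\sum_v\|F^v_t\|^2\le kE_{P_\theta}F_t^2$.

The uniform mean of $F^v_t$ is $(q^v_t-q_t)E_{P^v_\theta}\ell_{n,t-1}$. By (F1), it follows that $|q^v_t-q_t|\le C\|F^v_t\|$, and hence that $\|g^v_t\|\le C\|F^v_t\|$. With the chain rule for divergence and (F3), we get
\[
\sum_vE_{\mathcal L}\sum_t\|g^v_t\|^2\le CkN,\qquad\sum_vD_{\rm KL}(\mathcal L\|\mathcal L^v)\le CkN .
\]

For any function $\phi$ with values in $[0,1]$,
\[
E_{\mathcal L^v}\phi\le2E_{\mathcal L}\phi+2\sum_y\big(\sqrt{\mathcal L(y)}-\sqrt{\mathcal L^v(y)}\big)^2\le2E_{\mathcal L}\phi+2D_{\rm KL}(\mathcal L\|\mathcal L^v).
\]
Apply this to both terms of $b_v$, use $\sum_v\mathcal L(v\preceq\pi)=1$, and average over $\theta$.
\end{proof}

\begin{lem}\label{select}
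There is $c_1>0$ such that, for large $k$ and every candidate $v$,
\[
\PP\Big(v\preceq\pi,\ v\text{ is regular},\ \sum_iZ_i\ge-k^{3/4}\Big)\le Ce^{-c_1k}\,b_v .
\]
\end{lem}

\begin{proof}
Write $g_t=g_t^v$. Let $d=\lfloor\beta k\rfloor$, where the constant $\beta\in(0,\gamma/12]$ is chosen at the end. Let $M$ be the number of subsets of $[k]$ of size at most $d$, and put
\[
\alpha=2^{-d}/M^2,\qquad\varpi=e^{-\gamma^2k/288}.
\]
We use the following case of Azuma's inequality. Suppose that at most $k$ variables are bounded by $3$ in absolute value and have nonpositive successive conditional means. Then their sum reaches $\gamma k/4$ with probability at most $\varpi$.

\emph{Decomposition by stages.} Let $(\Op g)(\theta_v)$ be the mean of $g(X_v)$ when $v$ is not scrambled. The operator $\Op$ is the tensor product, over the entrances $u\succeq v$, of the maps
\[
g\mapsto(1-\kappa)Eg+\tfrac\kappa2\big(g(\theta^1_u)+g(\theta^2_u)\big).
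\]
Each map preserves constants and means, and multiplies the squared norm of a centered function by $\kappa^2/2\le1/2$.

Let $g_t=\sum_{S\subseteq[k]}g_t^S$ be the orthogonal Efron--Stein decomposition \cite{ES}. That is, $g_t^S$ depends only on the tables of the stages in $S$, and it has mean zero over each of these stages. Then $g^\emptyset_t=0$, the functions $\Op g^S_t$ are mutually orthogonal, $\Op g^S_t$ depends only on $\theta_{v,S}$, and
\begin{equation}\label{contract}
\|\Op g^S_t\|^2\le2^{-|S|}\|g^S_t\|^2 .
\end{equation}

\emph{Stopping times.} Put
\[
V^\emptyset_t=\sum_{t'\le t}\|g_{t'}\|^2,\qquad V^S_t=\sum_{t'\le t}\big(\Op g^S_{t'}(\theta_v)\big)^2\quad(1\le|S|\le d).
\]
Let $\zeta_S$ be the first $t<T$ with $V^S_{t+1}>\alpha$, or $\infty$ if there is none. It is a stopping time given $\theta_{-v}$ and $\theta_{v,S}$ alone. Let $\zeta=\min_{|S|\le d}\zeta_S$.

By the definition of $b_v$,
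\begin{equation}\label{stopped}
E^vV^\emptyset_{\zeta_\emptyset\wedge T}\le b_v,\qquad\PP^v(\zeta_\emptyset<\infty)\le b_v/\alpha .
\end{equation}
Under $\PP^v$, the functions $g_t$ and the time $\zeta_\emptyset$ are independent of $\theta_v$. So \eqref{contract} gives $\sum_{S\ne\emptyset}E^vV^S_{\zeta_\emptyset\wedge T}\le b_v$. By Markov's inequality,
\begin{equation}\label{trigger}
\PP^v(\zeta<\infty)\le2b_v/\alpha .
\end{equation}

Let $\Lambda_t$ be the likelihood ratio of $Y_{\le t}$ under $P_\theta$ against $P^v_\theta$. Let $\zeta^*$ be the first time with $\Lambda_t>2$, or $\infty$ if there is none. We split the event in the lemma into three cases.

\emph{Case 1: $\zeta^*<\infty$ and $\zeta^*\le\zeta$.} We have
\[
\Lambda_t-\Lambda_{t-1}=\Lambda_{t-1}\frac{(q_t-q^v_t)(Y_t-q^v_t)}{q^v_t(1-q^v_t)},\qquad
q_t-q^v_t=\frac{(1-1/k)\,\Op g_t(\theta_v)}{E_{P_\theta}\ell_{n,t-1}} .
\]
For $t\le\zeta^*$, the increment is therefore $\omega_t(Y_t-q^v_t)\Op g_t(\theta_v)$, where $\omega_t$ is predictable and $|\omega_t|\le C$.

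Split $g_t$ into its components with $|S|\le d$ and those with $|S|>d$. This writes $\Lambda-1$, stopped at $\zeta\wedge\zeta^*\wedge T$, as a sum of two $\PP^v$-martingales. Call their final values $\Lambda^{\rm lo}$ and $\Lambda^{\rm hi}$. By \eqref{contract} and \eqref{stopped},
\[
E^v(\Lambda^{\rm hi})^2\le C2^{-d}b_v .
\]

The sum of the squared increments of the low part has mean at most $Cb_v$, for the same reasons. By Cauchy--Schwarz and the definition of $\zeta$, this sum never exceeds $CM^2\alpha=C2^{-d}$. Burkholder's inequality \cite{Burk} states that the fourth moment of a martingale starting at zero is at most an absolute constant times the second moment of the sum of its squared increments. Hence
\[
E^v(\Lambda^{\rm lo})^4\le C2^{-d}b_v .
\]
In Case 1, one of the two final values exceeds $1/2$. Also $\Lambda_{\zeta^*}\le C$ by (F3). Therefore
\begin{equation}\label{case1}
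\PP(\zeta^*<\infty,\ \zeta^*\le\zeta)\le C2^{-d}b_v .
\end{equation}
On the event $\zeta<\zeta^*$ we have $\Lambda_\zeta\le2$. So \eqref{trigger} and \eqref{case1} also give
\begin{equation}\label{truetrigger}
\PP(\zeta<\infty)\le Cb_v/\alpha .
\end{equation}

\emph{Case 2: $\zeta=\zeta^*=\infty$.} Under $\PP^v$ and given $(Y,\theta_{-v})$, each $Z_i$ is a function of $\theta_{v,i}$, so the $Z_i$ are independent. Their means are at most $-2\gamma$, because the two bits are independent and identically distributed. Since $\Lambda_T\le2$, this case contributes at most $2\varpi\,\PP^v(v\preceq\pi)\le2\varpi b_v$.

\emph{Case 3: $\zeta<\zeta^*$.} Then $\zeta_S<\zeta^*$ for some $S$ with $|S|\le d$. Fix such a set. For large $k$, the event in the lemma implies
\[
\sum_{i\notin S}(Z_i+\gamma)\ge\gamma k-k^{3/4}-3d\ge\gamma k/2 .
\]
So either the \emph{past} stages, with $t_i\le\zeta_S$, or the \emph{future} stages, with $t_i>\zeta_S$, contribute at least $\gamma k/4$ to this sum.

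The contribution of the past stages is determined by $\theta$ and $Y_{\le\zeta_S}$, and $\Lambda_{\zeta_S}\le2$. We may therefore pass to $\PP^v$, losing a factor $2$. Condition on $Y$, $\theta_{-v}$ and $\theta_{v,S}$. This fixes $\zeta_S$ and the set of past stages. The $Z_i$ with $i\notin S$ remain independent, with means at most $-2\gamma$. By \eqref{trigger}, the first possibility has probability at most $4\varpi b_v/\alpha$.

For the future stages we work under $\PP$. Let $\mathcal G_i$ be generated by $\theta_{-v}$, $\theta_{v,S\cup[i-1]}$ and the transcript up to time $\max(t_i,\zeta_S\wedge T)$. These $\sigma$-fields increase with $i$, and $\{\zeta_S<\infty\}\in\mathcal G_1$. For $i\notin S$, put
\[
\tilde Z_i=(Z_i+\gamma)\,\one\big\{t_i>\zeta_S,\ E_\PP[Z_i\mid\mathcal H_{i,S\cup[i-1]}]\le-\gamma\big\}.
\]
The event $t_i>\zeta_S$ belongs to both $\mathcal G_i$ and $\mathcal H_{i,S\cup[i-1]}$, and the two $\sigma$-fields coincide on it. Hence $E_\PP[\tilde Z_i\mid\mathcal G_i]\le0$. Moreover, $\tilde Z_i$ is $\mathcal G_{i'}$-measurable for $i'>i$. If $v$ is regular, the contribution of the future stages equals $\sum_{i\notin S}\tilde Z_i$. By Azuma's inequality given $\mathcal G_1$, and by \eqref{truetrigger}, the second possibility has probability at most $C\varpi b_v/\alpha$.

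Summing over the $M$ sets $S$ and the three cases, we bound the probability in the lemma by
\[
C\big(2^{-d}+M^32^d\varpi\big)b_v .
\]
We have $M\le e^{kH(\beta)}$, where $H$ is the binary entropy in nats. Choose $\beta$ so small that $3H(\beta)+\beta\ln2<\gamma^2/288$. Both terms then decay exponentially in $k$.
\end{proof}

By Lemmas~\ref{regular}, \ref{budget} and~\ref{select}, the answer is valid with probability at most $e^{-k}+CkNe^{-c_1k}$. For $c_0<\min(c_1,1)$ and large $k$, this is at most $Ne^{-c_0k}$, which proves Theorem~\ref{converse}. \qed

\section{Proof of Proposition~\ref{simulate}}\label{app:sim}

Define $Q$ as in Appendix~\ref{app:con}, and let $\ell_n(x;y)\in[e^{-\epsilon_0},e^{\epsilon_0}]$ be the final likelihood factors. Under a population $P$,
\[
\Pr(Y=y)=Q(y)\prod_nE_P\,\ell_n(X;y).
\]

In one trial, the curator publishes $y\sim Q$. For each $n$, each of $h$ new users rounds $\ell_n(X;y)$ without bias to $e^{-\epsilon_0}$ or $e^{\epsilon_0}$, and reports the result by randomized response with budget $\epsilon'$. The curator debiases and averages the reports, and clips the average to $[e^{-\epsilon_0},e^{\epsilon_0}]$. This gives independent estimates $\hat\ell_n$ with $|E\hat\ell_n-E_P\ell_n|=O(h^{-1/2})$. The trial is accepted with probability $\prod_ne^{-\epsilon_0}\hat\ell_n$.

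Let $h$ be a large constant multiple of $N^2$. Then the probability that $y$ is drawn and accepted is within a factor $1.01$ of $e^{-N\epsilon_0}\Pr(Y=y)$. Run $\lceil5e^{N\epsilon_0}\rceil$ trials, and output the answer of the first accepted transcript, or an arbitrary answer if there is none. The total variation error is at most $0.03+e^{-4}<1/10$. \qed

\begin{thebibliography}{99}

\bibitem{KLNRS}
S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith, ``What can we learn privately?,'' \emph{SIAM J. Comput.}, vol.~40, no.~3, pp.~793--826, 2011.

\bibitem{JLT18}
B.~Jiang, M.~Li, and R.~Tandon, ``Context-aware data aggregation with localized information privacy,'' arXiv:1804.02149, 2018.

\bibitem{JLT20}
B.~Jiang, M.~Li, and R.~Tandon, ``Local information privacy and its application to privacy-preserving data aggregation,'' arXiv:2001.02385, 2020.

\bibitem{DJW}
J.~C. Duchi, M.~I. Jordan, and M.~J. Wainwright, ``Local privacy and statistical minimax rates,'' in \emph{Proc. IEEE FOCS}, 2013.

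\bibitem{DR}
J.~Duchi and R.~Rogers, ``Lower bounds for locally private estimation via communication complexity,'' in \emph{Proc. COLT}, 2019.

\bibitem{BCO}
L.~P. Barnes, W.-N. Chen, and A.~\"Ozg\"ur, ``Fisher information under local differential privacy,'' arXiv:2005.10783, 2020.

\bibitem{JMNR}
M.~Joseph, J.~Mao, S.~Neel, and A.~Roth, ``The role of interactivity in local differential privacy,'' in \emph{Proc. IEEE FOCS}, 2019.

\bibitem{JMR}
M.~Joseph, J.~Mao, and A.~Roth, ``Exponential separations in local differential privacy,'' in \emph{Proc. ACM-SIAM SODA}, 2020.

\bibitem{Bra13}
M.~Braverman, ``A hard-to-compress interactive task?,'' in \emph{Proc. Allerton Conference}, 2013.

\bibitem{GKR}
A.~Ganor, G.~Kol, and R.~Raz, ``Exponential separation of communication and external information,'' in \emph{Proc. ACM STOC}, 2016.

\bibitem{VPJ}
S.~Vallinayagam, A.~Pensia, and V.~Jog, ``On the sample complexity of robust binary hypothesis testing,'' arXiv:2605.24741, 2026.

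\bibitem{RAPPOR}
\'U.~Erlingsson, V.~Pihur, and A.~Korolova, ``RAPPOR: Randomized aggregatable privacy-preserving ordinal response,'' in \emph{Proc. ACM CCS}, 2014.

\bibitem{Wit}
H.~S. Witsenhausen, ``On sequences of pairs of dependent random variables,'' \emph{SIAM J. Appl. Math.}, vol.~28, no.~1, pp.~100--113, 1975.

\bibitem{BW}
M.~Braverman and O.~Weinstein, ``A discrepancy lower bound for information complexity,'' in \emph{Proc. APPROX-RANDOM}, 2012.

\bibitem{Bra12}
M.~Braverman, ``Interactive information complexity,'' in \emph{Proc. ACM STOC}, 2012.

\bibitem{ES}
B.~Efron and C.~Stein, ``The jackknife estimate of variance,'' \emph{Ann. Statist.}, vol.~9, no.~3, pp.~586--596, 1981.

\bibitem{Burk}
D.~L. Burkholder, ``Martingale transforms,'' \emph{Ann. Math. Statist.}, vol.~37, no.~6, pp.~1494--1504, 1966.

\end{thebibliography}
\end{document}
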